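\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{nosep}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Qz}{\R^{n\times n}_{\textup{zero-diag}}}
\newcommand{\Qzs}{\R^{n\times n}_{\textup{zero-diag,symm}}}
\newcommand{\Qzus}{\mathbb{S}^{n\times n}_{\textup{zero-diag,symm}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

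\begin{document}

\title{Structural Balance in the Pure-Influence Model:\\
Generic Convergence under Symmetry and Obstructions without It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signed network is structurally balanced when it consists of one friendly
faction or of two hostile ones. Cisneros-Velarde, Friedkin, Proskurnikov and
Bullo proposed the pure-influence model $\dot X=X^2-\diag(X^2)$ to explain how
such factions form. They proved convergence to balance for symmetric initial
matrices with one positive eigenvalue. They conjectured it for almost every
symmetric initial matrix and, in large networks, for almost every asymmetric
one. In this paper we prove the first conjecture for every network size
$n\ge3$, and we disprove the second. For $n=3$ and for every even $n\ge4$,
conserved quantities keep an open set of asymmetric initial conditions
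unbalanced throughout their evolution. For every sufficiently large $n$, odd
or even, a set of initial conditions of positive measure gives bounded
solutions that are never balanced. We also determine the blow-up rate and the
form of the limit of every solution that does reach balance, symmetric or not.
A key tool is a Hamiltonian representation of the model.
\end{abstract}

\section{Introduction}

\subsubsection*{Problem description and motivation}

Heider's theory~\cite{Heider} holds that people revise their friendships and
enmities so as to remove the tension in inconsistent triads. A complete signed
network without such triads splits into at most two factions~\cite{CH} and is
called \emph{structurally balanced}. A dynamic theory of balance should explain
how this state arises from an arbitrary initial one.

The \emph{pure-influence model} of Cisneros-Velarde, Friedkin, Proskurnikov and
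Bullo~\cite{CFPB} is a candidate explanation. Individual $i$ updates her
appraisal $x_{ij}$ of individual $j$ according to
$\dot x_{ij}=\sum_{k\ne i,j}x_{ik}x_{kj}$, and there are no self-appraisals.
On symmetric matrices this is a gradient flow. The main convergence theorem
of that work~\cite[Theorem~5.2]{CFPB} shows that the normalized symmetric
solution tends to a critical point, and that this point is balanced, up to
isolated nodes, if the initial matrix has exactly one positive eigenvalue.
This hypothesis is restrictive: a complete network that satisfies it is
balanced from the start (Remark~\ref{rem:one}).

On the basis of simulations, \cite[Conjecture~1]{CFPB} predicts convergence to
balance from generic initial conditions in two settings: for symmetric
appraisals and every size $n$, and for asymmetric appraisals and sufficiently
large $n$. As in~\cite[Section~6]{CFPB}, generic convergence means convergence
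from almost all initial conditions. The purpose of this paper is to decide
both statements.

\subsubsection*{Further comments on the state of the art}

The differential-equation approach to balance goes back to Ku{\l}akowski et
al.~\cite{KGG}. The version with self-appraisals, $\dot X=X^2$, has the explicit
solution $X(0)(I-tX(0))^{-1}$. Marvel et al.~\cite{MKKS} used this formula to
prove that random symmetric initial conditions reach balance with probability
tending to one as $n\to\infty$. Their supporting text also treats the symmetric
model without self-appraisals for $n=3$. Traag et al.~\cite{TVD} showed that
$\dot X=X^2$ in general fails to balance asymmetric appraisals.

These spectral arguments do not apply once the diagonal is removed, because the
eigenvectors of $X(t)$ then move. The recent survey~\cite[Section~4.2.2]{Survey}
regards it as unclear how far the conclusions of~\cite{MKKS} extend to dynamics
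without self-loops. The work~\cite{CFPB} classifies the symmetric critical
points, but its instability result covers only those of nonnegative dissonance.
For asymmetric appraisals confined to $[-1,1]$ by a saturation term, stable
unbalanced states are known~\cite{Krawczyk,Hassan}. They lie at corners of the
cube and rely on the saturation, which the pure-influence model does not have.

\subsubsection*{Contributions}

First, we prove the symmetric conjecture. For every $n\ge3$, an open set of full
measure of symmetric initial conditions reaches balance in finite time
(Theorem~\ref{thm:sym}). The reason is that every unbalanced critical point has
an unstable direction.

Second, we describe every solution that reaches balance, with no symmetry or
spectral assumption. Such a solution escapes at a finite time $T$, and
$(n-2)(T-t)x_{ij}(t)\to\gamma_i/\gamma_j$ for some vector $\gamma$
(Theorem~\ref{thm:basin} and Corollary~\ref{cor:equiv}). This explains the
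scale-symmetric limits observed numerically in~\cite{CFPB}. The proof uses a
representation of the model by Hamiltonian systems with $n$ degrees of freedom
(Theorem~\ref{thm:ham}).

Third, we disprove the asymmetric conjecture. For even $n\ge4$ we find conserved
minors whose signs can exclude balance. This gives an explicit open set of
initial conditions that never reach balance, and a similar set exists for $n=3$
(Theorem~\ref{thm:even}). For all sufficiently large $n$, including odd $n$, we
construct a set of positive measure of bounded, never balanced solutions by KAM
theory (Theorem~\ref{thm:large}). Almost-everywhere convergence therefore fails
for all but finitely many sizes. We do not decide the remaining odd sizes, nor
whether the probability of failure tends to zero as $n\to\infty$.

\subsubsection*{Paper organization}

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:ham} derives the
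Hamiltonian representation. The convergence results are in
Section~\ref{sec:conv} and the obstructions are in Section~\ref{sec:obs}.
Section~\ref{sec:concl} concludes. Two longer proofs are given in
Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Matrices and signed digraphs}

Throughout, $n\ge3$. Let $\Qz$ be the space of real matrices with zero diagonal,
$\Qzs$ its subspace of symmetric matrices, and $\Qzus$ the unit sphere of $\Qzs$
in the Frobenius norm $\|\cdot\|_F$. We write $\|\cdot\|$ for the operator norm,
$\rho(\cdot)$ for the spectral radius, $\circ$ for the entrywise product,
$\succ$ for entrywise inequality, and $\one$ for the vector of ones. The matrix
$\diag(X)$ is the diagonal part of a matrix $X$, and $\diag(v)$ is the diagonal
matrix built from a vector $v$. The digraph $G(X)$ has an edge $i\to j$ when
$x_{ij}\ne0$, and $X$ is \emph{irreducible} when $G(X)$ is strongly connected.

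\begin{definition}[Structural balance]
A matrix $X\in\Qz$ is \emph{balanced}, with factions
$\sigma\in\{-1,+1\}^n$, if $\sigma_i\sigma_jx_{ij}>0$ for all $i\ne j$.
\end{definition}

The balanced matrices form an open set. For $\gamma\in(\R\setminus\{0\})^n$, let
$B(\gamma)\in\Qz$ have off-diagonal entries $\gamma_i/\gamma_j$. It is balanced
with factions $\sign(\gamma)$. It is also scale-symmetric in the sense
of~\cite{CFPB}, since $B(\gamma)\diag(\gamma)^2$ is symmetric.

\subsection{A review of the pure-influence models}

\begin{definition}[Pure-influence models~\cite{CFPB}]
The \emph{pure-influence model} on $\Qz$ and the \emph{projected model} on the
unit sphere of $\Qz$ are
\begin{align}
\dot X&=X^2-\diag(X^2),\label{eq:X}\\
\dot Z&=Z^2-\diag(Z^2)-\trace(Z^\top Z^2)\,Z.\label{eq:Z}
\end{align}
We write $[0,T)$ for the maximal forward interval of existence of $X$. The
solution \emph{reaches balance} if $X(t)$ is balanced for some $t\in[0,T)$.
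\end{definition}

Both models preserve symmetry. If $X(t)$ solves~\eqref{eq:X}, then so do $cX(ct)$
for $c>0$ and $\diag(\sigma)X(t)\diag(\sigma)$ for $\sigma\in\{-1,+1\}^n$. On
$\Qzus$, equation~\eqref{eq:Z} is the negative gradient flow of $\D/3$, where
$\D(Z)=-\trace(Z^3)$ is the \emph{dissonance function}~\cite[Theorem~3.4]{CFPB}.

For $X(0)\ne0$ we always take $Z(0)=X(0)/\|X(0)\|_F$. Differentiation gives
\begin{equation}\label{eq:time}
\frac{X(t)}{\|X(t)\|_F}=Z\Big(\int_0^t\|X(s)\|_F\,ds\Big).
\end{equation}
The integral diverges as $t\to T$. Indeed,
$|\frac{d}{dt}\log\|X\|_F|\le\|X\|_F$. If the integral were bounded, $\|X\|_F$
would stay between two positive constants, so $T=\infty$ and the integral would
diverge after all. Thus $X$ on $[0,T)$ and $Z$ on $[0,\infty)$ pass through the
same sign patterns.

\section{Representation as Hamiltonian flows}\label{sec:ham}

Solutions of matrix Riccati equations are classically written as quotients
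$VU^{-1}$~\cite{Reid}, as in the formula of~\cite{MKKS} recalled above. We adapt
this device to~\eqref{eq:X} by giving each individual her own clock $q_i$.

Let $A\in\R^{n\times n}$, $q\in\R^n$ and $Q=\diag(q)$. We use either of the
two choices
\begin{align}
U&=I-QA, & V&=A,\label{eq:aff}\\
U&=\cos Q-(\sin Q)A, & V&=\sin Q+(\cos Q)A.\label{eq:trig}
\end{align}
Put $F_A(q)=\det U$. Where $F_A(q)\ne0$ and $p\succ0$, put
$W_A(q)=(w_{ij})=VU^{-1}$, $P=\diag(p)$, and
\[
H_A(q,p)=\sum_{i=1}^n\log p_i+\log F_A(q)^2,\qquad
\Xi(A,q,p)=P^{-1/2}\big(W_A-\diag(W_A)\big)P^{-1/2}.
\]

\begin{theorem}[Hamiltonian representation]\label{thm:ham}
For either choice~\eqref{eq:aff} or~\eqref{eq:trig},
\begin{enumerate}
\item Hamilton's equations for $H_A$ are
\begin{equation}\label{eq:ham}
\dot q_i=1/p_i,\qquad \dot p_i=2w_{ii}(q);
\end{equation}
\item along each of their solutions, $X(t)=\Xi(A,q(t),p(t))$
solves~\eqref{eq:X}.
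\end{enumerate}
\end{theorem}

\begin{proof}
Let $E_i$ be the $i$th diagonal matrix unit and
$\partial_i=\partial/\partial q_i$. In both cases $\partial_iU=-E_iV$, while
$\partial_iV$ equals $0$ for~\eqref{eq:aff} and $E_iU$ for~\eqref{eq:trig}. Hence
\begin{equation}\label{eq:der}
\partial_i\log F_A^2=-2w_{ii},\qquad
\partial_iW=\begin{cases}WE_iW&\text{for~\eqref{eq:aff}},\\
E_i+WE_iW&\text{for~\eqref{eq:trig}}.\end{cases}
\end{equation}
The first identity gives (i). The second gives
$\dot w_{ij}=\sum_kw_{ik}w_{kj}/p_k$ for $i\ne j$. Since
$x_{ij}=w_{ij}/\sqrt{p_ip_j}$,
\[
\dot x_{ij}=\frac1{\sqrt{p_ip_j}}\Big(\sum_{k}\frac{w_{ik}w_{kj}}{p_k}
-\frac{w_{ii}w_{ij}}{p_i}-\frac{w_{ij}w_{jj}}{p_j}\Big)
=\sum_{k\ne i,j}x_{ik}x_{kj}.\qedhere
\]
\end{proof}

\section{Convergence to balance and stability analysis}\label{sec:conv}

\subsection{Convergence from two-faction sign patterns}

We begin with a criterion that needs neither symmetry nor a complete graph.

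\begin{theorem}[Convergence and blow-up profile]\label{thm:basin}
Let $X(0)\in\Qz$ be irreducible, and suppose that
$\sigma_i\sigma_jx_{ij}(0)\ge0$ for all $i,j$ and some $\sigma\in\{-1,+1\}^n$.
Then
\begin{enumerate}
\item $X(t)$ is balanced with factions $\sigma$ for all $t\in(0,T)$;
\item $T<\infty$ and, for some $\gamma$ with $\sign(\gamma)=\sigma$,
\begin{equation}\label{eq:profile}
\lim_{t\to T}\,(T-t)X(t)=\frac{B(\gamma)}{n-2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
After conjugating by $\diag(\sigma)$, we may assume that $A=X(0)$ is
nonnegative. Use~\eqref{eq:aff}, and solve~\eqref{eq:ham} from $q=0$, $p=\one$ in
the open set $\{\rho(QA)<1,\ p\succ0\}$, on which $F=F_A$ is positive. Let
$[0,T')$ be the maximal interval. On it, $X(t)=\Xi(A,q(t),p(t))$. For $t>0$ we
have $q\succ0$, so $W=\sum_{k\ge0}A(QA)^k\succ0$ by irreducibility. Thus $X(t)$
is balanced, and all $q_i$ and $p_i$ increase.

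Every node lies on a cycle of $G(A)$, and the product of the entries of $QA$
along that cycle is less than one because $\rho(QA)<1$. As all coordinates of
$q$ increase, each of them is bounded. So $q(t)\to q^*\succ0$ as $t\to T'$. Put
$Q^*=\diag(q^*)$. If $\rho(Q^*A)<1$, then $W$ is bounded and $1\le p_i\le1+Ct$.
This forces $T'=\infty$ and $q_i\to\infty$, a contradiction. Hence
$\rho(Q^*A)=1$.

By the Perron--Frobenius theorem, $\adj(I-Q^*A)$ is positive and has rank one.
Therefore
\[
F\to0,\qquad FW=A\adj(I-QA)\to ab^\top\quad\text{for some }a,b\succ0.
\]
Conservation of $H_A$ reads $F^2\prod_ip_i=1$, so $p$ is unbounded. In the time
$\tau=\int_0^t2F^{-1}ds$ we have $dp_i/d\tau=Fw_{ii}\to a_ib_i$. It follows that
$\tau\to\infty$, that $p_i\sim a_ib_i\tau$, and that $F\sim c\tau^{-n/2}$ for
some $c>0$. Since $n\ge3$, the time $T'$ is finite and
\[
T'-t=\frac12\int_\tau^\infty F\,d\tau\sim\frac{F\tau}{n-2},\qquad
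x_{ij}=\frac{w_{ij}}{\sqrt{p_ip_j}}\sim\frac1{F\tau}\frac{\gamma_i}{\gamma_j},
\quad\text{where }\gamma_i=\sqrt{a_i/b_i}.
\]
So $X$ is unbounded at $T'$. Hence $T'=T$ and~\eqref{eq:profile} holds.
\end{proof}

\begin{corollary}[Solutions that reach balance]\label{cor:equiv}
For any nonzero $X(0)\in\Qz$, the following are equivalent:
\begin{enumerate}
\item $X$ reaches balance;
\item $T<\infty$ and~\eqref{eq:profile} holds for some
$\gamma\in(\R\setminus\{0\})^n$;
\item $Z(t)$ converges to a balanced matrix.
\end{enumerate}
In that case the limit of $Z$ is $B(\gamma)/\|B(\gamma)\|_F$, and the signs of
$X$ do not change once it is balanced. These initial conditions form an open
set.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:basin}, applied at a balanced time, shows that (i) implies (ii)
and that the signs persist. By~\eqref{eq:time}, (ii) implies (iii) with the
stated limit. Since the balanced matrices form an open set, (iii) implies (i),
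and (i) is an open condition on $X(0)$.
\end{proof}

\begin{remark}[The hypothesis of one positive eigenvalue]\label{rem:one}
If $X\in\Qzs$ has one positive eigenvalue, then $X=uu^\top-M$ with $M$ positive
semidefinite. From $m_{ii}=u_i^2$ we get $|m_{ij}|\le|u_iu_j|$. Hence the nodes
with $u_i=0$ are isolated, and $u_iu_jx_{ij}\ge0$ for all $i,j$. Only one
component of $G(X)$ has edges, since each such component contributes a positive
eigenvalue. Theorem~\ref{thm:basin} applies to that component whenever it has at
least three nodes.
\end{remark}

\subsection{Stability of symmetric equilibria}

\begin{lemma}[Unbalanced equilibria are linearly unstable]\label{lem:saddle}
Let $Z\in\Qzus$ be an equilibrium of~\eqref{eq:Z}. Then either
$Z=(\sigma\sigma^\top-I)/\sqrt{n(n-1)}$ for some $\sigma\in\{-1,+1\}^n$, or the
linearization of~\eqref{eq:Z} on $\Qzus$ at $Z$ has a positive eigenvalue.
\end{lemma}

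\begin{proof}
Put $\theta=\trace(Z^3)$, so that $Z^2-\theta Z=\diag(Z^2)$. The tangent space
consists of the $Y\in\Qzs$ with $\trace(ZY)=0$. The linearization is
self-adjoint, with quadratic form
\[
\mathcal H(Y)=\trace\big((2Z-\theta I)Y^2\big).
\]
It suffices to find a tangent $Y$ with $\mathcal H(Y)>0$.

The matrix $\diag(Z^2)$ commutes with $Z$, so it equals a constant $\beta$ on
each component of $G(Z)$. On a component with edges we have $\beta>0$. The
corresponding block of $Z$ has trace zero, so its eigenvalues are both roots
$\lambda_-<0<\lambda_+$ of $\lambda^2-\theta\lambda-\beta$. Note that
$\theta=\lambda_++\lambda_-$.

Suppose first that $G(Z)$ is disconnected. Take a unit eigenvector $u$ for
$\lambda_+$ supported on a component with edges. Take a unit eigenvector $v$
supported on another component, with eigenvalue $\lambda'\ge0$. Then
$Y=uv^\top+vu^\top$ is tangent, and
$\mathcal H(Y)=2(\lambda_++\lambda'-\theta)=2(\lambda'-\lambda_-)>0$.

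Suppose now that $G(Z)$ is connected. Write $Z=\lambda_+\Pi_++\lambda_-\Pi_-$
with complementary orthogonal projections $\Pi_\pm$. Then
$2Z-\theta I=(\lambda_+-\lambda_-)(\Pi_+-\Pi_-)$, so
\[
\mathcal H(Y)=(\lambda_+-\lambda_-)
\big(\|\Pi_+Y\Pi_+\|_F^2-\|\Pi_-Y\Pi_-\|_F^2\big).
\]
The diagonal of $\Pi_+=(Z-\lambda_-I)/(\lambda_+-\lambda_-)$ is constant. If
$\Pi_+$ has rank one, then $\Pi_+=\sigma\sigma^\top/n$ and $Z$ has the stated
form. Otherwise, choose a nonzero symmetric $S=\Pi_+S\Pi_+$ of trace zero. For
$d\in\R^n$, put
\[
C_d=\Pi_+\diag(d)\Pi_-+\Pi_-\diag(d)\Pi_+,\qquad\text{so that}\qquad
(C_d)_{ii}=2\sum_j(\Pi_+)_{ij}^2(d_i-d_j).
\]
The last expression is a weighted Laplacian of the connected graph $G(Z)$, and
its range is $\one^\perp$. We can therefore choose $d$ so that $Y=S-C_d$ has zero
diagonal. Then $\trace(ZY)=\lambda_+\trace(S)=0$, and
$\mathcal H(Y)=(\lambda_+-\lambda_-)\|S\|_F^2>0$.
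\end{proof}

\subsection{Generic convergence for symmetric appraisals}

We can now prove the symmetric part of~\cite[Conjecture~1]{CFPB}.

\begin{theorem}[Generic convergence]\label{thm:sym}
For every $n\ge3$ there is a closed set $\mathcal E\subset\Qzs$, covered by
countably many $C^1$ submanifolds of positive codimension and hence of measure
zero, such that for every $X(0)\in\Qzs\setminus\mathcal E$ and some
$\sigma\in\{-1,+1\}^n$,
\begin{enumerate}
\item $X$ and $Z$ become balanced with factions $\sigma$ in finite time and
remain so;
\item $Z(t)\to(\sigma\sigma^\top-I)/\sqrt{n(n-1)}$ as $t\to\infty$;
\item $T<\infty$ and $(T-t)X(t)\to(\sigma\sigma^\top-I)/(n-2)$ as $t\to T$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal E$ be the cone of symmetric initial conditions that do not reach
balance. By Corollary~\ref{cor:equiv} it is closed, and (i)--(iii) hold outside
it, because a symmetric $B(\gamma)$ equals $\sigma\sigma^\top-I$.

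To cover $\mathcal E$ we use the standard saddle-avoidance
argument~\cite{LSJR,PP}. Let $\Phi$ be the time-one map of~\eqref{eq:Z}, a
diffeomorphism of $\Qzus$. By Lemma~\ref{lem:saddle}, its derivative at an
unbalanced equilibrium has an eigenvalue larger than one. The center-stable
manifold theorem~\cite[Theorem~III.7]{Shub} then gives a neighborhood of the
equilibrium, and a $C^1$ disc of positive codimension that contains every point
whose forward iterates stay in that neighborhood. Countably many of these
neighborhoods cover the unbalanced equilibria. Call their discs $\mathcal W_j$.

By {\L}ojasiewicz's theorem, every trajectory of an analytic gradient flow on a
compact manifold converges to an equilibrium (see~\cite{AMA}
and~\cite[Theorem~5.2]{CFPB}). If $Z(0)\in\mathcal E$, the limit is unbalanced.
Hence $\mathcal E\cap\Qzus\subset\bigcup_{j,k}\Phi^{-k}(\mathcal W_j)$. Passing
to cones finishes the proof.
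\end{proof}

\begin{remark}[Law of the factions]
Suppose that the entries $x_{ij}(0)=x_{ji}(0)$, $i<j$, are independent and have
even densities. Conjugation by $\diag(\sigma)$ preserves their law, so each of
the $2^{n-1}$ balanced sign patterns is reached with probability exactly
$2^{1-n}$. This symmetry argument is the one used for $\dot X=X^2$
in~\cite{MKKS}.
\end{remark}

\section{Obstructions for asymmetric appraisals}\label{sec:obs}

\subsection{Conserved minors and open sets of unbalanced solutions}

Let $n=2m$. For $S\subset\{1,\dots,n\}$ with $|S|=m$, let $X_{S,S^c}$ be the
submatrix with rows in $S$ and columns in its complement, both in increasing
order. Define
\[
\Delta_S(X)=(-1)^{m(m-1)/2+\iota(S)}\det X_{S,S^c},\qquad
\iota(S)=\#\{(i,j)\in S\times S^c: i>j\}.
\]

\begin{lemma}[Conserved minors]\label{lem:minors}
Let $n=2m$. Then
\begin{enumerate}
\item every $\Delta_S$ is constant along the solutions of~\eqref{eq:X};
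\item for $R=\diag(r)$, we have
$\Pf(RX-X^\top R)=\sum_{|S|=m}\Delta_S(X)\prod_{i\in S}r_i$;
\item if $X$ is balanced, this Pfaffian vanishes for some $r\succ0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The block $X_{S,S^c}$ contains no diagonal entry of $X$, so
$\dot X_{S,S^c}=X_{S,S}X_{S,S^c}+X_{S,S^c}X_{S^c,S^c}$. Both $X_{S,S}$ and
$X_{S^c,S^c}$ have trace zero, and Jacobi's formula gives (i).

For (ii), let $\mathbf e_i$ be the standard basis vectors and
$\xi_i=\sum_jx_{ij}\mathbf e_j$. The bivector of the skew-symmetric matrix
$RX-X^\top R$ is $\alpha=\sum_ir_i\,\mathbf e_i\wedge\xi_i$. The Pfaffian is the
coefficient of $\mathbf e_1\wedge\dots\wedge\mathbf e_n$ in
\[
\frac{\alpha^m}{m!}=\sum_{|S|=m}\Big(\prod_{i\in S}r_i\Big)
\bigwedge_{i\in S}(\mathbf e_i\wedge\xi_i).
\]
Moving the factors $\mathbf e_i$ to the left gives the sign $(-1)^{m(m-1)/2}$.
The factors $\xi_i$ then contribute $\det X_{S,S^c}$, and sorting the indices
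gives $(-1)^{\iota(S)}$.

For (iii), apply the Perron--Frobenius theorem to
$\diag(\sigma)X\diag(\sigma)$. It gives $\lambda>0$ and vectors $u,v$ with
$Xu=\lambda u$, $X^\top v=\lambda v$ and $u_iv_i>0$ for all $i$. With
$r_i=v_i/u_i$ we get $(RX-X^\top R)u=\lambda v-\lambda v=0$.
\end{proof}

\begin{theorem}[Open sets that never reach balance]\label{thm:even}
Let $n=3$ or let $n\ge4$ be even. Then a nonempty open set of initial conditions
in $\Qz$ does not reach balance. For even $n$, one such set is
\[
\mathcal U_n=\{X\in\Qz:\Delta_S(X)>0\text{ for all }S\text{ with }|S|=n/2\},
\]
which contains the matrix with off-diagonal entries $x_{ij}=1/(j-i)$.
\end{theorem}

\begin{proof}
Let $n=2m$. The set $\mathcal U_n$ is open. By Lemma~\ref{lem:minors} it is
invariant and contains no balanced matrix. Let $x_{ij}=1/(j-i)$,
$S=\{i_1<\dots<i_m\}$ and $S^c=\{j_1<\dots<j_m\}$. Cauchy's determinant formula
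gives
\[
\det X_{S,S^c}=\frac{\prod_{a<b}(i_a-i_b)(j_b-j_a)}{\prod_{a,b}(j_b-i_a)}.
\]
The numerator has sign $(-1)^{m(m-1)/2}$ and the denominator has sign
$(-1)^{\iota(S)}$. Hence $\Delta_S(X)>0$.

For $n=3$, the model is a real form of the classical three-wave system, and we
use its usual integrals. Put $y_{ij}=x_{ij}x_{ji}$, $u=x_{12}x_{23}x_{31}$ and
$v=x_{21}x_{32}x_{13}$. Then $\dot y_{ij}=u+v$ and $\dot u=\dot v$. So
$c_1=y_{12}-y_{13}$, $c_2=y_{12}-y_{23}$ and $c_3=u-v$ are constant. The cubic
$\psi(s)=c_3^2+4s(s-c_1)(s-c_2)$ satisfies $\psi(y_{12}(t))=(u+v)^2\ge0$. Under
the open conditions $y_{12}(0)<3<c_2$ and $\psi(3)<0$, we therefore have
$y_{12}<3$ and $y_{23}<0$ at all times, which excludes balance. These conditions
hold for the matrix with rows $(0,1,1)$, $(1,0,2)$, $(-1,-2,0)$.
\end{proof}

\begin{remark}[Four individuals]
For $n=4$ the initial signs alone can exclude balance. Suppose that
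$x_{ij}x_{ji}<0$ for all $i\ne j$, and that $x_{12}x_{34}$, $-x_{13}x_{24}$ and
$x_{14}x_{23}$ have the same sign. Then the three terms of the conserved Pfaffian
$\Pf(RX-X^\top R)$ have that sign for every $r\succ0$. This covers $1/256$ of all
sign patterns, whatever the magnitudes.
\end{remark}

\subsection{Bounded solutions in large networks}

The Pfaffian gives no information for odd $n$. Instead, we trap solutions on
invariant tori near special periodic solutions.

\begin{definition}[Uniform solutions and admissible sizes]\label{def:adm}
A $2\pi$-periodic solution $X$ of~\eqref{eq:X} is \emph{uniform} if
$X\circ X^\top$ is $\pi$-periodic and $\diag(X^2)=-K^2$ for a constant diagonal
matrix $K$ with positive integer diagonal entries. The symmetric matrix
$L(t)=K^2+X\circ X^\top$ then satisfies $L\one=0$. The \emph{multipliers} of $X$
are the $2(n-1)$ eigenvalues of the time-$\pi$ map of
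\begin{equation}\label{eq:hill}
\ddot y=-2L(t)y,\qquad \one^\top y=0.
\end{equation}
The size $n$ is \emph{admissible} if there is a real-analytic family of uniform
solutions, with a common $K$ and a parameter $v$ in an open ball, such that
\begin{enumerate}
\item the multipliers are distinct and have the form
$e^{\pm\im\pi\omega_j(v)}$, $j=1,\dots,n-1$, with real-valued analytic
$\omega_j$;
\item the functions $1,\omega_1,\dots,\omega_{n-1}$ are linearly independent.
\end{enumerate}
\end{definition}

The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}[Existence of admissible sizes]\label{lem:adm}
The size $4$ is admissible, and so is $4\cdot2^r+1$ for every sufficiently large
integer $r$.
\end{lemma}

\begin{lemma}[Trapping]\label{lem:kam}
If $n$ is a sum of admissible sizes, then the set of $X(0)\in\Qz$ whose solution
exists and is bounded on $[0,\infty)$ has positive Lebesgue measure.
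\end{lemma}

\begin{theorem}[Failure of generic convergence in large networks]\label{thm:large}
There is $n_1$ such that, for every $n\ge n_1$, a set of initial conditions of
positive Lebesgue measure in $\Qz$ gives solutions that exist for all $t\ge0$,
are bounded, and never reach balance. For these initial conditions, $Z(t)$ does
not converge to a balanced matrix.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:adm} there is an admissible $n_0\equiv1\pmod4$. Every
$n\ge n_1=3n_0$ equals $an_0+4b$ with $a\in\{0,1,2,3\}$ and an integer $b\ge0$,
so Lemma~\ref{lem:kam} applies. The remaining claims follow from
Corollary~\ref{cor:equiv}, since $T=\infty$.
\end{proof}

The initial conditions that do not reach balance form a cone. For the sizes in
Theorems~\ref{thm:even} and~\ref{thm:large}, they therefore have positive
probability when the off-diagonal entries are independent and uniform on
$[-100,100]$, which is the law used in~\cite{CFPB}. This disproves the asymmetric
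part of~\cite[Conjecture~1]{CFPB}. It is consistent with the Monte Carlo results
there, which only bound the probability of failure from above.

\section{Conclusion}\label{sec:concl}

With symmetric appraisals, the pure-influence model balances almost every
network of every size $n\ge3$. Without symmetry this fails for $n=3$, for all
even $n\ge4$, and for all sufficiently large odd $n$. Whenever balance is
reached, it persists and the solution blows up with a scale-symmetric profile.

Two questions remain open. The first is whether almost-everywhere convergence
also fails for odd $n$ with $5\le n<n_1$; we have not computed $n_1$. The second
is whether independent random asymmetric appraisals reach balance with
probability tending to one as $n\to\infty$.

\begin{thebibliography}{99}\small

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates
of descent methods for analytic cost functions. \emph{SIAM J. Optim.},
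16:531--547, 2005.

\bibitem{BHS} H. W. Broer, G. B. Huitema, and M. B. Sevryuk.
\emph{Quasi-Periodic Motions in Families of Dynamical Systems}. Lecture Notes in
Math. 1645, Springer, 1996.

\bibitem{CH} D. Cartwright and F. Harary. Structural balance: a generalization of
Heider's theory. \emph{Psychol. Rev.}, 63:277--293, 1956.

\bibitem{CFPB} P. Cisneros-Velarde, N. E. Friedkin, A. V. Proskurnikov, and
F. Bullo. Structural balance via gradient flows over signed graphs.
\emph{IEEE Trans. Automat. Control}, 66:3169--3183, 2021. Statement numbers refer
to arXiv:1909.11281, September 2019.

\bibitem{Coppel} W. A. Coppel. \emph{Dichotomies in Stability Theory}. Lecture
Notes in Math. 629, Springer, 1978.

\bibitem{Hassan} F. Hassanibesheli et al. Gain and loss of esteem, direct
reciprocity and Heider balance. arXiv:1609.03358, 2016.

\bibitem{Heider} F. Heider. Attitudes and cognitive organization.
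\emph{J. Psychol.}, 21:107--112, 1946.

\bibitem{Krawczyk} M. J. Krawczyk et al. Heider balance, asymmetric ties, and
gender segregation. arXiv:1505.02539, 2015.

\bibitem{KGG} K. Ku{\l}akowski, P. Gawro\'nski, and P. Gronek. The Heider
balance: a continuous approach. \emph{Int. J. Mod. Phys. C}, 16:707--716, 2005.

\bibitem{LSJR} J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient
descent only converges to minimizers. In \emph{Conference on Learning Theory},
2016.

\bibitem{MKKS} S. A. Marvel, J. Kleinberg, R. D. Kleinberg, and S. H. Strogatz.
Continuous-time model of structural balance. \emph{Proc. Natl. Acad. Sci. USA},
108:1771--1776, 2011. arXiv:1010.1814.

\bibitem{PP} I. Panageas and G. Piliouras. Gradient descent only converges to
minimizers: non-isolated critical points and invariant regions. In
\emph{Innovations in Theoretical Computer Science}, 2017.

\bibitem{Reid} W. T. Reid. \emph{Riccati Differential Equations}. Academic Press,
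1972.

\bibitem{Russ} H. R\"ussmann. Invariant tori in non-degenerate nearly integrable
Hamiltonian systems. \emph{Regul. Chaotic Dyn.}, 6:119--204, 2001.

\bibitem{Sev} M. B. Sevryuk. KAM-stable Hamiltonians.
\emph{J. Dynam. Control Systems}, 1:351--366, 1995.

\bibitem{Shub} M. Shub. \emph{Global Stability of Dynamical Systems}. Springer,
1987.

\bibitem{TVD} V. A. Traag, P. Van Dooren, and P. De Leenheer. Dynamical models
explaining social balance and evolution of cooperation. \emph{PLoS ONE},
8:e60063, 2013.

\bibitem{Survey} G. Vaccario, P. J. G\'orski, G. Andres, M. S. Mariani, and
J. A. Ho{\l}yst. Structural balance in complex networks: from measurement to
dynamics, emergence and implications. arXiv:2611.21963, 2026.

\bibitem{YS} V. A. Yakubovich and V. M. Starzhinskii. \emph{Linear Differential
Equations with Periodic Coefficients}. Wiley, 1975.

\end{thebibliography}

\appendix
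\section{Supporting results and proofs}\label{app}

We use two known results.

\begin{theorem}[R\"ussmann~\cite{Russ}; see also~\cite{Sev,BHS}]\label{thm:russ}
Let $h$ be real analytic near a closed ball $\mathcal K\subset\R^d$ of actions,
and suppose that $\nabla h(\mathcal K)$ lies in no hyperplane through the origin.
Fix a complex neighborhood of $\mathcal K\times\mathbb T^d$. If $h_1$ is real
analytic and sufficiently small on this neighborhood, then the invariant tori of
the Hamiltonian $h+h_1$ contained in $\mathcal K\times\mathbb T^d$ fill a set of
positive measure.
\end{theorem}

\begin{lemma}[Continuity of growth rates]\label{lem:rough}
Let $C$ be a constant complex matrix and let $E(t)$ be continuous. As
$\sup_t\|E(t)\|\to0$, the Lyapunov exponents of $\dot u=(C+E(t))u$, counted with
multiplicity, tend to the real parts of the eigenvalues of $C$.
\end{lemma}

Lemma~\ref{lem:rough} is the roughness theorem for exponential
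dichotomies~\cite[Lecture~4]{Coppel}, applied to $C-cI$ for each real $c$ that is
not one of those real parts.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:adm}}]
For $a=(a^1,a^2,a^3)\in\C^3$, put
\[
\mathsf Q(a)=\begin{bmatrix}0&a^1&a^2&a^3\\-a^1&0&a^3&-a^2\\
-a^2&-a^3&0&a^1\\-a^3&a^2&-a^1&0\end{bmatrix},
\qquad\text{so that}\qquad \mathsf Q(a)^2=-(a^\top a)I.
\]
The positions of $a^1,a^2,a^3$ define three commuting permutation matrices. They
have an orthonormal basis of common eigenvectors $h_s$, whose eigenvalues
$s=(s_1,s_2,s_3)\in\{-1,+1\}^3$ satisfy $s_1s_2s_3=1$.

For a real unit vector $a$, the constant $\mathsf Q(a)$ is a uniform solution
with $K=I$. On $\one^\perp$ the matrix $L$ has eigenvalues $2(1-(a^j)^2)$, so
$\omega_j=2\sqrt{1-(a^j)^2}$. Near a generic $a$ the multipliers are distinct and
$\omega$ fills an open piece of the sphere $|\omega|^2=8$. This piece lies in no
plane, so $4$ is admissible.

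Now let $m=2^r$ with $r\ge4$, $N=4m$ and $n=N+1$. We construct uniform solutions
in Step~1, show that their multipliers are unimodular in Steps~2 and~3, and prove
linear independence in Steps~4 and~5.

\smallskip\noindent\emph{Step 1: a family of uniform solutions.}
Let $\Gamma=\mathbb Z_2^r$ and $\R^N=\R^4\otimes\R^\Gamma$. The vectors
$\chi_k(x)=m^{-1/2}(-1)^{k\cdot x}$, $k\in\Gamma$, form an orthonormal basis of
$\R^\Gamma$. Fix $k_1\ne0$ and put $\Gamma'=\Gamma\setminus\{0,k_1\}$. Our
parameters are the real points of the connected complex manifold
\[
\mathcal V=\{v=(v_k)_{k\in\Gamma'}:v_k\in\C^3,\ v_k^\top v_k=1\}.
\]
Define $J(v)=\sum_{k\in\Gamma'}\mathsf Q(v_k)\otimes\chi_k\chi_k^\top$. This
matrix is skew-symmetric. It vanishes on
$V_0=\R^4\otimes\operatorname{span}(\chi_0,\chi_{k_1})$ and squares to $-I$ on
$V_0^\perp$.

The space $V_0$ consists of the vectors that are constant on each of eight
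classes of $N/8$ nodes. Let $c(j)\in\{0,\dots,7\}$ be the class of node $j$, and
put
\[
f_a=N^{-1/2}\big(e^{\im\pi a\,c(j)/8}\big)_{j=1}^N,\qquad
a\in\{\pm1,\pm3,\pm5,\pm7\}.
\]
These vectors span the complexification of $V_0$. They satisfy
$\bar f_a=f_{-a}$, $f_a^\top f_b=\delta_{a,-b}$ and
$f_5\circ f_{-3}=f_1\circ f_1$. Define
\begin{align*}
u(t)&=\sqrt2\re(e^{\im t}f_1),&
Y(t)&=\dot uu^\top+u\dot u^\top=2\re(\im e^{2\im t}f_1f_1^\top),\\
J_0&=2\re\Big(\im\sum_{a=3,5,7}f_af_{-a}^\top\Big),&
C(t)&=-2\re(\im e^{2\im t}f_5f_{-3}^\top),
\end{align*}
and
\[
M=Y+J_0+C+J(v),\qquad
X(t)=\begin{bmatrix}M&2u\\-2u^\top&0\end{bmatrix}.
\]
The matrix $J_0$ is skew-symmetric, and the diagonals of $Y$ and $C$ cancel. So
$X$ has zero diagonal.

The vectors $u,\dot u$ are an orthonormal basis of a fixed plane. Let $\Pi$ be
the orthogonal projection onto it. The matrices $Y$, $J_0+C$ and $J(v)$ act on
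this plane, on its orthogonal complement in $V_0$, and on $V_0^\perp$,
respectively. We have
\[
Y^2=\Pi,\qquad \dot Y=2\Pi-4uu^\top,\qquad C^2=0,\qquad \dot C=J_0C+CJ_0,
\]
where the last identity uses $J_0f_5=\im f_5$ and
$f_{-3}^\top J_0=\im f_{-3}^\top$. Since $J_0^2+J(v)^2=\Pi-I$, we get
$M^2=2\Pi-I+\dot C$. Therefore
\[
M^2-4uu^\top=\dot M-I,\qquad Mu=M^\top u=\dot u.
\]
These identities say that $\dot X=X^2+K^2$ with $K=\diag(1,\dots,1,2)$. As $X$
has zero diagonal, $\diag(X^2)=-K^2$. Thus $X$ is a uniform solution for real
$v$. The same identities hold for all $v\in\mathcal V$, and~\eqref{eq:hill}
depends holomorphically on $v$.

\smallskip\noindent\emph{Step 2: the matrix $L$.}
Set $v_0=v_{k_1}=0$. Since $\chi_k\circ\chi_l=m^{-1/2}\chi_{k+l}$, the matrix
$J(v)\circ J(v)$ has eigenvectors $h_s\otimes\chi_l$ with eigenvalues
\[
\mu_{s,l}(v)=\frac1m\sum_{k\in\Gamma}\sum_{j=1}^3s_j\,v_k^j\,v_{k+l}^j .
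\]
Let $\kappa$ run over the $N-1$ pairs $(s,l)\ne((1,1,1),0)$. The vector
$(-\one_N,N)/\sqrt{N(N+1)}$ and the corresponding vectors
$(h_s\otimes\chi_l,0)$ form an orthonormal basis of $\one^\perp$. In this basis,
\begin{equation}\label{eq:L}
L=\begin{bmatrix}\ell&g(t)^\top\\g(t)&\widehat L(t)\end{bmatrix},\qquad
\ell=\frac{4(N+1)}N,\qquad
\widehat L=I-\diag(\mu_\kappa(v))+O\Big(\frac{1+\max_k|v_k|}{N}\Big).
\end{equation}
The error is in operator norm, with an absolute constant. To see this, note that
$Y+J_0+C$ is a sum of ten unimodular multiples of matrices $f_af_b^\top$, and
that $\|(f_af_b^\top)\circ B\|=\|B\|/N$ for every $B$.

The first basis vector equals $\sqrt{(N+1)/N}\,\mathbf e_n$ modulo $\one$. This
gives the value of $\ell$. It also shows that $g(t)$ is the coordinate vector of
the projection of $-4\sqrt{(N+1)/N}\,u\circ u$ onto $\one_N^\perp$. So $g$ is
real, independent of $v$, not identically zero, and of norm $O(N^{-1/2})$.

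\smallskip\noindent\emph{Step 3: unimodular multipliers.}
Choose the $v_k$, $k\in\Gamma'$, independently and uniformly on the real unit
sphere. Each $\mu_\kappa$ is a sum of at most $m$ independent terms bounded by
$2/m$; for $l\ne0$ there is one term for each pair $\{k,k+l\}$. The mean is $0$
if $l\ne0$, and $-(m-2)/(3m)$ if $l=0$. By Hoeffding's inequality and a union
bound, there is a real $v$ for which every $\mu_\kappa$ is within
$O(\sqrt{\log m/m})$ of its mean. For this $v$ and all nearby real parameters,
\eqref{eq:L} gives $\sup_t\|L(t)-L_0\|=o(1)$ as $r\to\infty$, where $L_0$ is
constant and diagonal with entries in $\{4,1,4/3\}$.

We now use Krein's argument for strong stability~\cite{YS}, keeping the bounds
independent of the dimension. Let $\Omega=(2L_0)^{1/2}$ and
$\zeta_\pm=\Omega^{1/2}y\mp\im\Omega^{-1/2}\dot y$. Complex solutions
of~\eqref{eq:hill} conserve the Hermitian form
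$|\zeta_+|^2-|\zeta_-|^2=4\operatorname{Im}(y^*\dot y)$. For $L=L_0$, the
time-$\pi$ map is the unitary matrix $e^{\im\pi\Omega}\oplus e^{-\im\pi\Omega}$.
Its eigenvalues are the six distinct nonreal numbers $e^{\pm\im\pi\omega}$ with
$\omega\in\{\sqrt8,\sqrt2,\sqrt{8/3}\}$. On each eigenspace the form equals plus
or minus the squared norm.

By Gronwall's inequality, the true time-$\pi$ map differs from this unitary
matrix by $o(1)$ in operator norm. So its spectrum lies in six fixed small discs,
and the six Riesz projections change by $o(1)$. For large $r$, the conserved form
is still definite on the range of each projection. Hence all multipliers are
unimodular and nonreal. Fix such an $r$ from now on.

Let $\mathcal V'\subset\mathcal V$ be the set where the number of distinct
multipliers is maximal. Its complement is a proper analytic subset. So
$\mathcal V'$ is connected and dense, and it meets every nonempty open set of
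real parameters. On $\mathcal V'$ the multipliers are locally holomorphic. We
obtain a real coordinate ball $\mathcal O\subset\mathcal V'$ on which the
multipliers, with multiplicity, are $e^{\pm\im\pi\omega_j}$, $j=1,\dots,N$. Here
the $\omega_j$ are real analytic and take no integer values.

\smallskip\noindent\emph{Step 4: a linear relation involves only one frequency.}
Suppose that $\sum_jc_j\omega_j=c_0$ on $\mathcal O$, with real coefficients and
$(c_1,\dots,c_N)\ne0$. Continue this identity along paths in $\mathcal V'$, take
imaginary parts, and use density. For every $v\in\mathcal V$, the multipliers can
then be listed as $z_1^{\pm1},\dots,z_N^{\pm1}$ with
\begin{equation}\label{eq:rel}
\sum_jc_j\log|z_j|=0.
\end{equation}

We test~\eqref{eq:rel} at infinity. For complex numbers $\alpha_k,\beta_k$,
$k\in\Gamma'$, put
\[
w_k=\big(\alpha_k^2-\beta_k^2,\ \im(\alpha_k^2+\beta_k^2),\
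2\alpha_k\beta_k\big),\qquad\text{so that}\qquad w_k^\top w_k=0.
\]
Choose real unit vectors $v_k$ orthogonal to the real and imaginary parts of
$w_k$. Then $v+\lambda w\in\mathcal V$ for all $\lambda$. At this parameter,
\eqref{eq:L} gives
\begin{equation}\label{eq:Linf}
\widehat L(t)=-\lambda^2\diag(\mu_\kappa(w))+O(\lambda)\qquad
\text{as }\lambda\to+\infty,\text{ uniformly in }t.
\end{equation}

We claim that the $\mu_\kappa(w)$ are irreducible and pairwise nonproportional
polynomials in $(\alpha,\beta)$. Each is a sum of at least three nonzero quartic
forms in disjoint sets of variables, so its critical set has codimension at least
three. A product of two nonconstant forms is critical on their common zero set,
which has codimension at most two. This proves irreducibility. Different $l$
involve different monomials. For a fixed $l\ne0$, the four bilinear forms
$\diag(s)$ are pairwise nonproportional, and the values of $w_k$ span $\C^3$. For
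$l=0$, the three polynomials are $\frac2m\sum_k(w_k^j)^2$, $j=1,2,3$. The claim
follows.

Consequently, $1$ and the local branches of the $\sqrt{\mu_\kappa(w)}$ are
linearly independent. Indeed, continuation around a generic point of
$\{\mu_\kappa=0\}$ changes the sign of that root alone.

In the time $\lambda t$, the coefficients of~\eqref{eq:hill} converge uniformly
to those of $y''=2\diag(0,\mu_\kappa(w))\,y$. By Lemma~\ref{lem:rough}, the
numbers $\pm(\pi\lambda)^{-1}\log|z_j|$ converge, as a multiset, to $0,0$ and
$\pm\re\sqrt{2\mu_\kappa(w)}$. So~\eqref{eq:rel} gives, for each $w$, an
injection $\kappa\mapsto j(\kappa)$ and signs such that
\[
\re\sum_\kappa\pm c_{j(\kappa)}\sqrt{\mu_\kappa(w)}=0.
\]
Take a ball of parameters $(\alpha,\beta)$ on which no $\mu_\kappa$ vanishes.
There are finitely many choices of injection and signs, so by analyticity one
choice works on the whole ball. The holomorphic sum is then constant, and all
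$c_{j(\kappa)}$ vanish. Thus exactly one of $c_1,\dots,c_N$ is nonzero, and the
corresponding $\omega_j$ equals a constant $\omega\in\R\setminus\mathbb Z$ on
$\mathcal O$. By the identity theorem, $z_0=e^{\im\pi\omega}$ is a multiplier for
every $v\in\mathcal V$.

\smallskip\noindent\emph{Step 5: no frequency is constant.}
Let $\mathsf T=-\frac12d^2/dt^2$ on $L^2(0,\pi)$, with the boundary conditions
$y(\pi)=z_0y(0)$ and $\dot y(\pi)=z_0\dot y(0)$. This operator is self-adjoint.
Its eigenfunctions are $e^{\im(\omega+2k)t}$, $k\in\mathbb Z$, and its
eigenvalues are simple because $\omega\notin\mathbb Z$. Choose $w$ so that no
$\mu_\kappa(w)$ is real and
\begin{equation}\label{eq:nonzero}
\sum_\kappa\frac{\|g_\kappa\|_{L^2}^2}{\mu_\kappa(w)}\ne0.
\end{equation}
This is possible because $g\not\equiv0$ and, by Step~4, the terms have distinct
polar sets.

For the parameter $v+\lambda w$, equation~\eqref{eq:hill} has a nonzero solution
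$(y_0,\hat y)$ satisfying the boundary conditions. In the blocks
of~\eqref{eq:L},
\[
(\mathsf T-\ell)y_0=g^\top\hat y,\qquad(\mathsf T-\widehat L)\hat y=gy_0.
\]
The operators $(\lambda^{-2}\mathsf T+\mu_\kappa(w))^{-1}$ have norm at most
$1/|\operatorname{Im}\mu_\kappa(w)|$ and converge strongly to $1/\mu_\kappa(w)$.
By~\eqref{eq:Linf}, the operator
$B_\lambda=\lambda^2(\mathsf T-\widehat L)^{-1}$ therefore exists for large
$\lambda$, is uniformly bounded, and converges strongly to
$\diag(1/\mu_\kappa(w))$. In particular $y_0\ne0$. With $\|y_0\|_{L^2}=1$ we get
\[
(\mathsf T-\ell)y_0=\lambda^{-2}g^\top B_\lambda(gy_0)=O(\lambda^{-2}).
\]
Hence $\ell$ is an eigenvalue of $\mathsf T$. After multiplication by phases,
$y_0$ converges to its unit eigenfunction $\varphi$, and $|\varphi|^2=1/\pi$.
Pairing the last equation with $\varphi$ gives
\[
0=\int_0^\pi\bar\varphi\,g^\top B_\lambda(gy_0)\,dt\ \longrightarrow\
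\frac1\pi\sum_\kappa\frac{\|g_\kappa\|_{L^2}^2}{\mu_\kappa(w)},
\]
which contradicts~\eqref{eq:nonzero}.

So $1,\omega_1,\dots,\omega_N$ are linearly independent. In particular, no
$\omega_j\pm\omega_k$ with $j\ne k$ is constant, and the multipliers are distinct
on a smaller ball. Thus $N+1$ is admissible.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:kam}}]
We use the choice~\eqref{eq:trig} throughout.

\smallskip\noindent\emph{Step 1: normal form for one block.}
Take a family of size $n'$ as in Definition~\ref{def:adm}, and put
$A=K^{-1/2}X(0)K^{-1/2}$. By~\eqref{eq:der}, both $W_A(\phi K\one)$ and
$K^{-1/2}X(\phi)K^{-1/2}$ solve $dW/d\phi=K+WKW$ with $W(0)=A$. They therefore
agree as long as $F_A\ne0$. The second matrix has zero diagonal, so
$\nabla F_A=0$ there. Hence $F_A(\phi K\one)=1$, and the two matrices agree for
all $\phi$. Moreover, \eqref{eq:der} gives
$\partial_i\partial_j\log F_A^2=-2(\delta_{ij}+w_{ij}w_{ji})$.

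For a further parameter $\nu>0$, introduce the canonical coordinates
\[
q=K(\phi\one+y),\qquad
p=K^{-1}\big((\nu^{-1}+a_0/n')\one+\eta\big),\qquad y,\eta\in\one^\perp.
\]
All functions are $2\pi$-periodic in $\phi$. For $y,\eta=O(\varepsilon)$ and
$a_0=O(\varepsilon^2)$, Taylor expansion gives
\[
H_A=\mathrm{const}+\nu a_0-\tfrac12\nu^2\eta^\top\eta-y^\top L(\phi)y
+O(\varepsilon^3).
\]
The equations of the displayed part are $\dot\phi=\nu$, $\dot y=-\nu^2\eta$ and
$\dot\eta=2L(\phi)y$. This is~\eqref{eq:hill} in the time $\phi$.

The multipliers are distinct and unimodular. So, on a smaller parameter ball,
Floquet theory~\cite{YS} gives a real symplectic substitution
$(y,\eta)=S(\phi)z$ that turns this linear system into rotations of the planar
components $z_j$ with frequencies $\pm\omega_j$. The matrix $S$ is $\pi$-periodic
in $\phi$ and analytic in $(\phi,v,\nu)$. Together with a shift of $a_0$ by a
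quadratic form in $z$, the substitution is canonical. With $a_j=|z_j|^2/2$ it
yields
\[
H_A=\mathrm{const}+\nu\Big(a_0+\sum_{j=1}^{n'-1}\pm\omega_j(v)a_j\Big)
+O(\varepsilon^3).
\]

\smallskip\noindent\emph{Step 2: coupling the blocks.}
Write $n$ as a sum of admissible sizes. Give each block its own parameters
$(v,\nu)$, and collect all of them in a vector $\xi$. Let $A(\xi)$ be the direct
sum of the block matrices. Then $H_{A(\xi)}$ is the sum of the block
Hamiltonians.

Let $E\in\R^{n\times n}$ be arbitrary with $\|E\|<\varepsilon^3$. Where
$y=O(\varepsilon)$ we have $F_{A(\xi)}=1+O(\varepsilon)$, so replacing $A(\xi)$
by $A(\xi)+E$ changes the Hamiltonian by $O(\varepsilon^3)$. Rescale all actions
and the Hamiltonian by $\varepsilon^{-2}$, and drop the constant. In the actions
$a\in[1,2]^n$ and their angles $\vartheta\in\mathbb T^n$, the flow of
$H_{A(\xi)+E}$ is generated by
\begin{equation}\label{eq:nf}
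\Lambda(\xi)^\top a+O(\varepsilon).
\end{equation}
The remainder is real analytic in $(a,\vartheta,\xi)$, and its bound is uniform
in $E$ on a fixed complex neighborhood. The components of $\Lambda$ are the
functions $\nu$ and $\pm\nu\omega_j(v)$ of the various blocks. They are linearly
independent by admissibility.

\smallskip\noindent\emph{Step 3: invariant tori.}
Obtaining nondegeneracy from external parameters is a familiar device in KAM
theory~\cite{Sev,BHS}. Regard the $\xi_k$ as additional actions, with conjugate
angles on which nothing depends, and add $\sum_ke^{c\xi_k}$ to~\eqref{eq:nf}.
Then $\xi$ is constant in time and the equations for $(a,\vartheta)$ are
unchanged. The integrable part is
\[
h(a,\xi)=\Lambda(\xi)^\top a+\sum_ke^{c\xi_k}.
\]
A linear relation among the partial derivatives of $h$ is affine in $a$, so it
also holds at $a=0$. There it is a relation among the $\Lambda_j$ and the
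$ce^{c\xi_k}$. The spaces $\operatorname{span}_k(e^{c\xi_k})$, $c>0$, form a
direct sum, so only finitely many of them meet
$\operatorname{span}_j(\Lambda_j)$ nontrivially. For any other $c>0$, the
function $h$ satisfies the hypothesis of Theorem~\ref{thm:russ}.

Fix $\varepsilon$ small. For every $E$ with $\|E\|<\varepsilon^3$, there is then
a set of positive measure of points $(a,\vartheta,\xi)$ whose trajectories stay
in $[1,2]^n\times\mathbb T^n$ for all time. Along them, $F_{A(\xi)+E}$ and the
$p_i$ are bounded away from zero. Hence $\Xi(A(\xi)+E,q(t),p(t))$ is a bounded
solution of~\eqref{eq:X}, by Theorem~\ref{thm:ham}.

\smallskip\noindent\emph{Step 4: return to appraisal matrices.}
Let $\mathcal B\subset\Qz$ be the Borel set of initial conditions whose solutions
exist and are bounded on $[0,\infty)$. By Fubini's theorem, for some $\xi$ the
set of $(E,a,\vartheta)$ that lead to a point of $\mathcal B$ has positive
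measure. For this $\xi$, the map $(E,a,\vartheta)\mapsto(A(\xi)+E,q,p)$ is a
local diffeomorphism. So $\Xi^{-1}(\mathcal B)$ has positive measure.

For fixed $q$, the map $A\mapsto W_A(q)$ has the smooth inverse
$A'\mapsto W_{A'}(-q)$. Therefore $\Xi$ is a submersion into $\Qz$. The preimage
of a null set under a submersion is null, so $\mathcal B$ has positive measure.
\end{proof}

\end{document}
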